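\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\Var}{\mathsf{Var}}

\title{On the Capacity Region of Same-Molecule Multiple Access with Ligand-Receptors and Its Largest Gain over Time Division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the multiple-access channel in which $m$ transmitters release the same type of molecule and the receiver counts its bound ligand-receptors. Aminian et al.\ gave a time-division inner bound for this channel, and we ask how far time division can be improved. We first characterize the capacity region to within $2\log m+9$ nats, summed over all transmitters, for every number of receptors, every level of environment noise, and all peak and average constraints. We then consider the largest factor by which the capacity region can exceed the time-division region. When there is no environment noise and each average constraint is at least half of the peak constraint, this factor is $e\log m-e+o(1)$ as $m\to\infty$. Under the same assumptions, we find it exactly for every $m$ in the limit of low concentrations, where it equals $1+e^{-1/e}$ for two transmitters. In the limit where all single-user capacities are large, the largest factor is $2m(1-2^{-1/m})<2\log 2$ without noise, and it is $m$ at any fixed positive noise level.
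\end{abstract}

\section{Introduction}
In molecular communication (MC), a receiver commonly senses a concentration through ligand-receptors. At steady state, each receptor is bound with a probability that saturates as the concentration grows, and the number of bound receptors is the output of a Binomial Channel (BIC) \cite{einolghozati,survey}. The point-to-point BIC is well understood. Its asymptotic capacity follows from \cite{xie}, and nonasymptotic bounds with a vanishing gap are given in \cite{favano}.

Multiple-access channels (MACs) with such a receiver were studied in \cite{source}. The simplest of the three scenarios defined there uses the Same types of Molecules and Receptors (SMSR), so the concentrations of the transmitters add up before they reach the receptors. For this scenario, \cite[Lemma 4]{source} gives a time-division inner bound for two transmitters with binary inputs and no environment noise, and the total capacity is evaluated numerically. The difficulty is that the reception noise depends on the signal. A strong transmitter keeps degrading a weak one even after its codeword has been decoded.

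The same difficulty appears in the Poisson MAC, where the closest earlier work is found. In \cite{lapidothshamai}, the capacity region of the two-user continuous-time channel is computed. It is also shown there that, with equal peak powers, the total throughput is bounded in the number of users, and that the loss of time division is mild for two users without dark current but can be severe for many users with a large dark current. In \cite{aisha}, the sum capacity is found for two users with unequal peak powers, and in \cite{jiang} this is extended to receivers with dead time. In \cite{cao}, the inputs that achieve the sum capacity of the discrete-time Poisson MAC are shown to be discrete. Bounds on the capacity region of the optical intensity MAC, whose noise does not depend on the signal, are derived in \cite{zhou}. To our knowledge, no uniform approximation of the capacity region was known for the binomial MAC, and the worst-case loss of time division with unequal peaks was not known even for the continuous-time Poisson MAC.

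Let $\Gamma$ be the smallest factor by which the time-division region must be enlarged to contain the capacity region of SMSR with $m$ transmitters. We prove the following.
\begin{itemize}
\item \textbf{Inner and Outer Bounds:} For all values of the parameters, the capacity region is within a total of $2\log m+9$ nats of an explicit region that involves $m$ inequalities and one discrete random variable (Theorem~\ref{thm:region}). For two transmitters of unequal strength and no noise, this reveals a bound on $R_1+2R_2$ with a double-logarithmic term (Corollary~\ref{cor:two}).
\item \textbf{Largest Gain over Time Division:} Suppose that there is no noise and that each average constraint is at least half of the peak. The supremum of $\Gamma$ is $e\log m-e+o(1)$, so it is unbounded, in contrast to the equal-peak result of \cite{lapidothshamai}. In the limit of low concentrations, it is given exactly by a one-step recursion in $m$ (Theorem~\ref{thm:gain}). In that limit, the inner bound of \cite[Lemma 4]{source} can be improved by the factor $1+e^{-1/e}\approx1.692$ and by no more.
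\item \textbf{Gain at High Rates:} As all single-user capacities grow, the supremum of $\Gamma$ tends to $2m(1-2^{-1/m})$ without noise. Time division can then be improved by less than $39\%$, whatever the number of transmitters. With any fixed positive noise, the limit is $m$ (Theorem~\ref{thm:high}).
\end{itemize}

We borrow several ideas. Approximating a capacity region within a bounded gap follows the approach of \cite{etw}. The angular transformation of a binomial variable is classical \cite{anscombe}. Inputs that are spread uniformly over many scales are known to yield double-logarithmic rates on fading channels \cite{lapidothmoser}. The rate expressions that we use at low concentrations, and the sufficiency of on-off inputs for them, come from the Poisson MAC \cite{lapidothshamai}.

Logarithms are natural throughout. We write $x\wedge y=\min\{x,y\}$, $x\vee y=\max\{x,y\}$, $x^+=x\vee0$ and $\log^+x=(\log x)^+$. Entropy, differential entropy and the binary entropy function are $H$, $h$ and $H_b$. Section~\ref{sec:model} describes the model. Section~\ref{sec:region} contains the bounds on the capacity region, and Section~\ref{sec:gain} compares the region with time division. Section~\ref{sec:num} tabulates the gains and Section~\ref{sec:conc} concludes. The proofs are in the appendices.

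\section{Multiple-Access System Model}\label{sec:model}
\textbf{SMSR Scenario:} We use the model of \cite{source}, which has no intersymbol interference. Concentrations are measured in units of the dissociation constant $\kappa/\gamma$. We write $N$ for the total number of receptors and $b\ge0$ for the concentration of the environment noise; these are $nN$ and $A_{ne}$ in \cite{source}. If $X_i$ is the concentration received from transmitter $i$, the output is
\begin{align}\label{eq:channel}
Y\sim \mathrm{Binomial}\Big(N,\frac{S}{1+S}\Big),\qquad S=b+\sum_{i=1}^mX_i .
\end{align}
The peak and average constraints are
\begin{align}\label{eq:constraints}
0\le X_i\le A_i,\qquad \E[X_i]\le a_i:=\alpha_iA_i,
\end{align}
where $A_i>0$ and $0<\alpha_i\le1$.

The capacity region $\mathcal C$ is the closure of the set of nonnegative rate vectors such that \cite{elgamal}
\begin{align}\label{eq:mac}
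R(T):=\sum_{i\in T}R_i\le I(X_T;Y|X_{T^c},Q)\qquad\forall\,T\subseteq\{1,\dots,m\},
\end{align}
for some finite time-sharing variable $Q$ and some inputs that satisfy \eqref{eq:constraints} and are independent given $Q$. In \cite{source}, the average constraint is imposed for each value of $Q$. Our constructions meet that requirement and our converses do not use it, so the results hold under either convention.

\textbf{Time Division:} Let $C_i$ be the capacity of transmitter $i$ when the others are silent. Time division achieves the region $\sum_iR_i/C_i\le1$. Hence the factor defined in the introduction is
\begin{align}\label{eq:gain}
\Gamma=\max_{R\in\mathcal C}\ \sum_{i=1}^m\frac{R_i}{C_i}.
\end{align}
A known interference $u$ cannot help a transmitter. Indeed, with $\rho=(1+b)/(1+b+u)$, a receptor is free with probability $1/(1+b+u+x)=\rho/(1+b+\rho x)$. The interference therefore amounts to scaling the input by $\rho\le1$ and then binding each free receptor with probability $1-\rho$. Since mutual information is concave in the input distribution, it follows that $R_i\le C_i$ on $\mathcal C$, and $1\le\Gamma\le m$.

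\section{Multiple-Access Capacity Region Analysis}\label{sec:region}
\subsection{Bounds for the BIC}
Define
\begin{align}
\delta(s)=(1+s)\sqrt{s/N},\qquad \theta(s)=2\sqrt N\arctan\sqrt s=\int_0^s\frac{dx}{\delta(x)}.
\end{align}
Roughly, $\delta(s)$ is the smallest change of concentration that the receiver can detect near $s$, and $\theta(s)$ counts the distinguishable levels below $s$. The function $\theta$ is concave and takes values in $[0,\pi\sqrt N)$. Also, $\delta(cs)\le c^{3/2}\delta(s)$ for $c\ge1$. Let $\Phi(x)=x\log x$ and $\Ent(Z)=\E\Phi(Z)-\Phi(\E Z)$. The following estimates are of a standard kind and are proved in Appendix~\ref{app:bic}.

\begin{lemma}\label{lem:bic}
Let $S\ge0$ be a bounded random variable and let $Y\sim\mathrm{Binomial}(N,S/(1+S))$ given $S$.
\begin{enumerate}[(a)]
\item If $\E S>0$, then $I(S;Y)\le\Ent(NS)\le\Var(NS)/\E[NS]$.
\item Let $t\in[0,\pi\sqrt N)$ and $d=|\theta(S)-t|$. Then
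\[
I(S;Y)\le\log(1+\E d)+4\qquad\text{and}\qquad I(S;Y)\le2\,\E\log(1+d)+4.
\]
\item If $S$ has a bounded density, then $I(S;Y)\ge h(S)-\E\log\delta(S)-3$.
\end{enumerate}
\end{lemma}

For $b=0$, part (b) with $t=0$ and part (c) with a uniform input on $[0,a_i\wedge1]$ give
\begin{align}\label{eq:single}
c_i-4\le C_i\le c_i+6,\qquad c_i:=\tfrac12\log^+\big(N(a_i\wedge1)\big).
\end{align}

\subsection{Capacity Region Inner and Outer Bounds}
Order the transmitters so that $a_1\ge\dots\ge a_m$. Let $s_0=b+1/N$, and define the finite set of scales
\[
\mathcal S=\{s_0\}\cup\{2^js_0:\ j=1,2,\dots,\ \ 2^js_0\le N\}.
\]
For a random variable $\sigma$ with values in $\mathcal S$, let
\begin{align}\label{eq:F}
F_k(\sigma)=H(\sigma\wedge a_k)+\E\log^+\frac{\sigma\wedge a_k}{\delta(\sigma)},\qquad k=1,\dots,m.
\end{align}
Note that $F_1\ge\dots\ge F_m$. Here $\sigma$ stands for the order of magnitude of the total concentration. The first term of \eqref{eq:F} is the information that transmitters $k,\dots,m$ can send by choosing this order of magnitude. The second is the information that they can send within it. Let
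\begin{align}\label{eq:R}
\mathcal R=\bigcup_\sigma\big\{R\ge0:\ R_k+\dots+R_m\le F_k(\sigma),\ \ k=1,\dots,m\big\}.
\end{align}

\begin{theorem}\label{thm:region}
Consider the channel \eqref{eq:channel} with any $m$, $N$ and $b$ and any constraints \eqref{eq:constraints}. For every $R$ in one of the regions $\mathcal C$ and $\mathcal R$, there is an $R'$ in the other such that
\[
\sum_{i=1}^m|R_i-R_i'|\le2\log m+9 .
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:region}.
\end{proof}

The order $\log m$ of the gap cannot be reduced for this region $\mathcal R$. Take $b=1$, $a_i=A_i=1/m$ and $N\ge m^2$. Then $F_1\le\log(\sqrt N/m)$, whereas uniform inputs achieve the sum rate $\log(\sqrt N/m)+\frac12\log m-O(1)$, by Lemma~\ref{lem:bic}(c) and the entropy power inequality.

The next result shows that the entropy term in \eqref{eq:F} is needed already for two transmitters.

\begin{corollary}\label{cor:two}
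Let $m=2$, $b=0$, $1/N\le a_2\le a_1\le1$ and $a_1\le Na_2^2$. Then
\begin{align}
\max_{R\in\mathcal C}\,(R_1+2R_2)=\log(Na_2)+\log\Big(1+\log\frac{a_1}{a_2}\Big)+O(1),
\end{align}
where the error is bounded by an absolute constant.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:two}.
\end{proof}

When the strong transmitter multiplies its concentration by four, the sum rate gains one bit and the weak transmitter loses one bit. Thus $R_1+2R_2$ does not depend on the scale between $a_2$ and $a_1$, and the choice of the scale can carry a further message at no cost. For $a_1=1$ and $a_2=N^{-1/4}$, the maximum is $\frac34\log N+\log\log N+O(1)$.

\section{Time-Division Gain Analysis}\label{sec:gain}
\subsection{Largest Gain without Environment Noise}
Define $g_0=0$ and
\begin{align}\label{eq:g}
g_m=\max_{0\le p\le1}\Big[e\,p\log\frac1p+(1-p)\,g_{m-1}\Big]=g_{m-1}+e^{-g_{m-1}/e}.
\end{align}
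The maximum is attained at $p=\exp(-1-g_{m-1}/e)$. The numbers $z_m=e^{g_m/e}$ satisfy $z_{m+1}=z_m\exp(1/(ez_m))$. Hence $z_m\to\infty$ and $z_{m+1}-z_m\to1/e$, which gives
\begin{align}\label{eq:gasym}
g_m=e\log m-e+o(1).
\end{align}

The recursion describes on-off transmitters with small and widely separated peaks. The strongest one is on with probability $p$ and obtains the fraction $ep\log(1/p)$ of its capacity. The others communicate in the slots where it is off, which the receiver knows after decoding it. The next theorem states that no other choice of peaks and inputs does essentially better.

\begin{theorem}\label{thm:gain}
Consider the channel \eqref{eq:channel} with $b=0$ and $\alpha_i\ge1/2$ for all $i$.
\begin{enumerate}[(i)]
\item For all $m$, $N$ and $A_1,\dots,A_m$,
\begin{align}\label{eq:low}
\Gamma\le g_m+eN\max_iA_i .
\end{align}
For fixed $m$ and $N$ and the peaks $A_i=\eta^i$, we have $\Gamma\to g_m$ as $\eta\to0$.
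\item Let $\Gamma_m^*$ be the supremum of $\Gamma$ over all $N$, all peaks, and all $\alpha_i\in[1/2,1]$. Then $\Gamma_m^*\ge g_m$, and $\Gamma_m^*-g_m\to0$ as $m\to\infty$. In particular,
\begin{align}
\Gamma_m^*=e\log m-e+o(1).
\end{align}
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:gain}. All inputs constructed for part (i) are on-off. Therefore part (i) also holds when $C_i$ in \eqref{eq:gain} is replaced by the binary-input rate of \cite[Lemma 4]{source}.

The converse rests on the following inequality. It bounds the rates of the continuous-time Poisson MAC with dark current $u$, each divided by the peak power of its user.

\begin{lemma}\label{lem:poisson}
Let $\lambda_1\ge\dots\ge\lambda_m>0$, and let $\xi_i\in[0,\lambda_i]$ be independent with means $\mu_i$. With the convention $1/\lambda_0=0$, define for $u\ge0$
\begin{align}
E_k(u)&=\E\Phi\Big(u+\sum_{i}\xi_i\Big)-\E\Phi\Big(u+\sum_{i<k}\xi_i+\sum_{i\ge k}\mu_i\Big),\\
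\Psi(u)&=\sum_{k=1}^m\Big(\frac1{\lambda_k}-\frac1{\lambda_{k-1}}\Big)E_k(u).
\end{align}
Then $\Psi$ is nonincreasing and $e\Psi(0)\le g_m$. If $\lambda_1\le1$, then also $\Psi(u)\le1/(2u)$ for $0<u\le1$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:poisson}.
\end{proof}

\subsection{Largest Gain at High Rates}
In the construction of Theorem~\ref{thm:gain}, the rates tend to zero. We now turn to the opposite regime, where the answer depends sharply on the presence of noise.

\begin{theorem}\label{thm:high}
Fix $m$ and $b$, and take the supremum below over $N$ and the constraints \eqref{eq:constraints}. Then
\begin{align}
\lim_{L\to\infty}\ \sup\big\{\Gamma:\ \min_iC_i\ge L\big\}=
\begin{cases}2m\big(1-2^{-1/m}\big),&b=0,\\ m,&b>0.\end{cases}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:high}.
\end{proof}

Without noise, a transmitter at full strength buries, to first order, every transmitter that has less than half of its capacity. This limits how many layers can usefully be superposed. With noise, weak transmitters do not change the resolution $\delta$, and any number of them can be superposed.

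\section{Numerical Results}\label{sec:num}
Table~\ref{tab} evaluates the formulas of Theorems~\ref{thm:gain} and~\ref{thm:high}. With two transmitters at low concentrations, the strong one is on with probability $0.255$. The two transmitters then obtain $94.7\%$ and $74.5\%$ of their single-user capacities simultaneously. With three transmitters, the gain already exceeds two.

\begin{table}[h]
\centering
\caption{Largest gain over time division in three limiting regimes}
\label{tab}
\begin{tabular}{l|ccccc|c}
\hline\hline
$m$ & 2 & 3 & 4 & 5 & 6 & $m\to\infty$\\\hline
Low concentrations, $b=0$, $\alpha_i\ge1/2$ & 1.692 & 2.229 & 2.669 & 3.044 & 3.370 & $e\log m-e+o(1)$\\
High rates, $b=0$ & 1.172 & 1.238 & 1.273 & 1.294 & 1.309 & $2\log2\approx1.386$\\
High rates, $b>0$ & 2 & 3 & 4 & 5 & 6 & $m$\\
\hline\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}
We approximated the capacity region of the SMSR scenario to within $2\log m+9$ nats in total and measured its largest gain over time division. Without noise, and with average constraints of at least half the peaks, this gain is $e\log m-e+o(1)$, and it is exactly $g_m$ in the limit of low concentrations. In the limit of high rates, it is below $2\log2$ without noise and equals $m$ with noise. We have not determined whether $\Gamma_m^*=g_m$ for each fixed $m$; our proof shows only that the difference vanishes as $m$ grows.

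\appendices

\section{Proof of Lemma \ref{lem:bic}}\label{app:bic}
Let $P_s$ be the distribution of $Y$ given $S=s$. We use the bound $I(S;Y)\le\E D(P_S\|P_{s'})$, which holds for every $s'$.

\textbf{Part (a):} Let $\tau$ be exponential with mean one. A Poisson variable with mean $s\tau$ is nonzero with probability $s/(1+s)$. Data processing, applied to each receptor, gives
\[
D(P_s\|P_{s'})\le N\Big(s\log\frac s{s'}-s+s'\Big).
\]
Taking $s'=\E S$ proves the first inequality. The second follows from $\log x\le x-1$.

\textbf{Part (b):} Divide $[0,\pi\sqrt N)$ into $\lfloor\pi\sqrt N\rfloor\ge3$ equal cells. Their length lies in $[1,4/3)$. Write $\omega=\theta(s)/(2\sqrt N)$, so that the binding probability is $\sin^2\omega$. Let $s'$ and $\omega'$ correspond to the midpoint of the cell that contains $\theta(s)$. Then
\[
|\omega-\omega'|\le\min\Big\{\frac1{3\sqrt N},\ \omega',\ \frac\pi2-\omega'\Big\}.
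\]
We claim that $\sin(\omega+\omega')\le\frac32\sin2\omega'$. By symmetry, assume $\omega'\le\pi/4$. The claim is clear if $\omega\le\omega'$. Otherwise it follows from $2\omega'<\omega+\omega'\le3\omega'$, because $\sin x/x$ decreases on $(0,\pi)$. Bounding the divergence of each receptor by its $\chi^2$ divergence, we get
\[
D(P_s\|P_{s'})\le N\,\frac{(\sin^2\omega-\sin^2\omega')^2}{\sin^2\omega'\cos^2\omega'}
=4N\sin^2(\omega-\omega')\frac{\sin^2(\omega+\omega')}{\sin^22\omega'}\le1 .
\]
Let $Z$ be the index of the cell of $\theta(S)$ minus the index of the cell of $t$. Then $I(S;Y)\le H(Z)+I(S;Y|Z)\le H(Z)+1$, and $1+|Z|\le2(1+d)$.

A nonnegative integer variable with mean $\nu$ has entropy at most $1+\log(1+\nu)$. Hence $H(Z)\le1+2\log2+\log(1+\E d)$, which gives the first bound. Comparison with the distribution proportional to $(1+|z|)^{-2}$ gives $H(Z)\le2\E\log(1+|Z|)+\log(\pi^2/3-1)$, which gives the second.

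\textbf{Part (c):} Let $\hat\omega=\arcsin\sqrt{Y/N}$, $p=\sin^2\omega$ and $\hat p=Y/N$. Comparing an arc of the unit circle of length at most $\pi/2$ with its chord, we have
\[
\frac8{\pi^2}(\omega-\hat\omega)^2\le\big(\sqrt p-\sqrt{\hat p}\big)^2+\big(\sqrt{1-p}-\sqrt{1-\hat p}\big)^2\le\frac{(p-\hat p)^2}{p(1-p)} .
\]
The right side has mean $1/N$. Thus $2\sqrt N\hat\omega$ estimates $\theta(S)$ with mean square error at most $\pi^2/2$, and $h(\theta(S)|Y)\le\frac12\log(\pi^3e)<3$. Finally, $h(\theta(S))=h(S)-\E\log\delta(S)$.

\section{Proof of Theorem \ref{thm:region}}\label{app:region}
Write $R_{\ge k}=R_k+\dots+R_m$ and $\Delta=2\log m+9$. For $f_1\ge\dots\ge f_m\ge0$, let
\[
\mathcal P(f)=\{R\ge0:\ R_{\ge k}\le f_k,\ k=1,\dots,m\}.
\]
For $R\ge0$, the vector $R'$ defined by $R'_{\ge k}=(R_{\ge k}-\Delta)^+$ satisfies $0\le R'\le R$ and $\sum_i(R_i-R_i')\le\Delta$. Since $\mathcal R$ is compact, it suffices to prove two statements. Every $R$ that satisfies \eqref{eq:mac} lies in $\mathcal P(F(\sigma)+\Delta)$ for some $\sigma$, and $\mathcal P((F(\sigma)-\Delta)^+)\subseteq\mathcal C$ for every $\sigma$.

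\textbf{Outer bound:} Let $s_*=\max\mathcal S$, so $s_*>N/2$. Given the inputs, let $\sigma$ be the smallest element of $\mathcal S$ that is at least $S\wedge s_*$. Note that $S>\sigma/2$ whenever $\sigma>s_0$. Fix $k$, and put $V=\sum_{i\ge k}X_i$ and $U=S-V$. Then $\E V\le ma_k$. Since $Y$ depends on $Q$ and the inputs only through $S$,
\begin{align}\label{eq:split}
R_{\ge k}\le I(S;Y|U)\le H(\sigma\wedge a_k)+H(\sigma\vee a_k|U)+I(S;Y|U,\sigma).
\end{align}

We first bound the last term. We have $\theta(\infty)-\theta(s_*)\le2\sqrt{N/s_*}<3$ and $\theta(s_0)-\theta(b)\le\theta(1/N)\le2$. If $\sigma=s_0$, put $t=\theta(b)$. Otherwise put $t=\theta(s')$, where $s'=(U\vee\frac\sigma2)\wedge\sigma$. In the latter case, $0\le (S\wedge\sigma)-s'\le V\wedge\sigma$, and $\theta'\le3/\delta(\sigma)$ on $[\sigma/2,\sigma]$. In both cases, $t$ is a function of $(U,\sigma)$ and
\[
0\le\theta(S)-t\le5+\frac{3(V\wedge\sigma)}{\delta(\sigma)} .
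\]
Since $V\wedge\sigma\le(1+V/a_k)(\sigma\wedge a_k)$, it follows that
\[
1+\theta(S)-t\le3\Big(3+\frac V{a_k}\Big)\Big(1\vee\frac{\sigma\wedge a_k}{\delta(\sigma)}\Big).
\]
We apply the first bound of Lemma~\ref{lem:bic}(b) given $(U,\sigma)$, and then Jensen's inequality, to obtain
\begin{align}\label{eq:fine}
I(S;Y|U,\sigma)\le\E\log^+\frac{\sigma\wedge a_k}{\delta(\sigma)}+\log(m+3)+\log3+4 .
\end{align}

Next we bound the middle term of \eqref{eq:split}. If $U>s_*$, then $\sigma=s_*$, and we put $r=0$. Otherwise $\sigma\vee a_k$ belongs to the set $(\mathcal S\cup\{a_k\})\cap[U\vee a_k,\infty)$, and we let $r$ be the number of smaller elements of this set. The pair $(U,r)$ determines $\sigma\vee a_k$. If $r\ge2$, the set contains $\sigma/2,\dots,\sigma/2^{r-1}$, and therefore
\[
2^{r-2}(U\vee a_k)\le\frac\sigma2<S\le\Big(1+\frac V{a_k}\Big)(U\vee a_k).
\]
Thus $r\le2+\log_2(1+V/a_k)$ in all cases, and $\E r\le2+\log_2(1+m)\le m+2$. Hence
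\begin{align}\label{eq:coarse}
H(\sigma\vee a_k|U)\le H(r)\le1+\log(m+3).
\end{align}
Since $2\log(m+3)+5+\log3\le\Delta$, inequalities \eqref{eq:split}--\eqref{eq:coarse} give $R_{\ge k}\le F_k(\sigma)+\Delta$. The variable $\sigma$ does not depend on $k$, as required.

\textbf{Inner bound:} Fix the distribution of $\sigma$. Let $J\in\{0,\dots,m\}$ be the number of indices $i$ with $a_i\ge\sigma$. We share time among the values of $J$. For a value $j$ of positive probability, let $G_k^j$ be the expression \eqref{eq:F} computed from the distribution of $\sigma$ given $J=j$, and put
\[
f_k^j=(G_k^j-\log m-7)^+.
\]
The sequence $f^j_k$ is nonincreasing in $k$, and it is constant for $k\le j$. We show that $\mathcal P(f^j)\subseteq\mathcal C$.

Each transmitter $i>j$ uses the uniform distribution on $[0,a_i/m]$. If $j\ge1$, transmitter $j$ draws $\sigma$ from its distribution given $J=j$ and sends a uniform point of $(\sigma/2,\sigma]$. The remaining transmitters are silent. These inputs are independent and satisfy $X_i\le a_i$. We have $S\le3\sigma$, and so $\delta(S)\le3^{3/2}\delta(\sigma)$. If $j=0$, this holds for every value of $\sigma$ with $J=0$.

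For $i>j$, we apply Lemma~\ref{lem:bic}(c) given the other inputs $X_{-i}$, which determine $\sigma$ when $j\ge1$. Since mutual information is nonnegative,
\[
I(X_i;Y|X_{-i})\ge\E\Big[\Big(\log\frac{a_i}{3^{3/2}m\,\delta(\sigma)}-3\Big)^+\,\Big|\,J=j\Big]\ge f_i^j .
\]
For transmitter $j\ge1$, the intervals $(\sigma/2,\sigma]$ are disjoint. Hence $h(X_j)=H(\sigma|J=j)+\E[\log(\sigma/2)|J=j]$, and
\[
I(X_j;Y|X_{-j})\ge H(\sigma|J=j)+\E\Big[\log\frac\sigma{\delta(\sigma)}\,\Big|\,J=j\Big]-\log(2\cdot3^{3/2})-3 .
\]
If $s_0\le N$, then $\sigma\in[1/N,N]$ and $\sigma/\delta(\sigma)\ge1/2$, so replacing $\log$ by $\log^+$ costs at most $\log2$. If $s_0>N$, then $G_j^j=0$. In both cases, $I(X_j;Y|X_{-j})\ge f_j^j$.

Let $R\in\mathcal P(f^j)$ be supported on the active transmitters. If $i$ is the smallest active index in a set $T$, then
\[
R(T)\le f_i^j\le I(X_i;Y|X_{-i})\le I(X_T;Y|X_{T^c}).
\]
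Thus $R\in\mathcal C$. Any transmitter $i\le j$ can take the role of transmitter $j$, since $a_i\ge\sigma$. A general $R\in\mathcal P(f^j)$ with $j\geq1$ is a convex combination of the $j$ vectors that assign the whole rate $R_1+\dots+R_j$ to one of these transmitters. Therefore $\mathcal P(f^j)\subseteq\mathcal C$.

The set $\mathcal P(f)$ is the polymatroid with rank function $T\mapsto\max_{i\in T}f_i$. The Minkowski sum of polymatroids is the polymatroid of the sum of their rank functions \cite[Ch.~44]{schrijver}. By convexity, $\mathcal C$ therefore contains $\mathcal P(\E f^J)$. Finally, $\E G_k^J\ge F_k(\sigma)-H(J)\ge F_k(\sigma)-\log(m+1)$, which gives $\E f_k^J\ge(F_k(\sigma)-\Delta)^+$.

\section{Proof of Corollary \ref{cor:two}}\label{app:two}
By Theorem~\ref{thm:region}, it suffices to evaluate $\max_\sigma(F_1+F_2)$. Write
\[
F_1+F_2=H(\sigma\wedge a_1)+H(\sigma\wedge a_2)+\E\psi(\sigma),\qquad \psi(s)=\sum_{k=1}^2\log^+\frac{s\wedge a_k}{\delta(s)} .
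\]

For the lower bound, let $\sigma$ be uniform on $\mathcal S\cap(a_2/2,a_1]$. This set has at least $\frac12(1+\log(a_1/a_2))$ elements. On it, $\delta(s)\le2\sqrt{s/N}$, and hence $\psi(s)\ge\log(Na_2/8)$.

For the upper bound, we replace $\delta(s)$ by the smaller quantity $\sqrt{s/N}$. For $1/N\le s\le a_1$, both logarithms are then nonnegative, because $a_1\le Na_2^2$, and their sum is $\log(N(s\wedge a_2))$. For $s\ge a_1$, both are nonincreasing in $s$. Thus $\psi(\sigma)\le\log(NZ)$, where $Z=\sigma\wedge a_2$. Moreover,
\[
H(\sigma\wedge a_1)\le H(Z)+\log\big(2+\log_2(a_1/a_2)\big).
\]
Finally, $2H(Z)+\E\log Z\le2\log\sum_z\sqrt z\le\log a_2+O(1)$, where $z$ runs over $a_2$ and the points of $\mathcal S$ below it.

\section{Proof of Lemma \ref{lem:poisson}}\label{app:poisson}
\textbf{Reduction to on-off inputs:} Fix $k$, and let $V=\sum_{i\ge k}\xi_i$ and $f(w)=\E\Phi(w+V)-\Phi(w+\E V)$. Then $E_k(u)=\E f(u+\sum_{i<k}\xi_i)$. Since $\Phi'$ is concave and $\Phi''$ is convex, $f$ is nonincreasing and convex. The coefficients in $\Psi$ are nonnegative, so $\Psi$ is nonincreasing.

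Replace one variable $\xi_i$ by a $\{0,\lambda_i\}$-valued variable with the same mean. This does not decrease $E_k(u)$, by the convexity of $\Phi$ if $i\ge k$ and by the convexity of $f$ if $i<k$. We may therefore assume that all inputs are on-off.

\textbf{Positive background:} With $E_{m+1}=0$, summation by parts gives
\begin{align}\label{eq:parts}
\Psi(u)=\sum_{k=1}^m\frac{\E\big[\Phi(u+W_k+\xi_k)-\Phi(u+W_k+\mu_k)\big]}{\lambda_k},\qquad W_k=\sum_{i<k}\xi_i+\sum_{i>k}\mu_i .
\end{align}
Let $\lambda_1\le1$ and $0<u\le1$. Then $\Var(\xi_k)\le\lambda_k\mu_k(1-\mu_k)\le\lambda_k\mu_ke^{-\mu_k}$. Also, $\Phi''\le1/(u(1+W_k))$ on $[u+W_k,\infty)$. By Taylor's theorem,
\begin{align}\label{eq:taylor}
\Psi(u)\le\frac1{2u}\sum_k\mu_ke^{-\mu_k}\,\E\frac1{1+W_k}.
\end{align}
Let $\nu=\sum_i\mu_i$, which we may assume to be positive. For $x,z\in[0,1]$, we have $z^x\le1-(1-z)x$. Using independence,
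\[
\E\frac1{1+W_k}=\int_0^1\E z^{W_k}\,dz\le\int_0^1e^{-(1-z)(\nu-\mu_k)}dz\le e^{\mu_k}\frac{1-e^{-\nu}}\nu .
\]
Consequently,
\begin{align}\label{eq:background}
\Psi(u)\le\frac{1-e^{-\nu}}{2u},
\end{align}
which proves the last claim of the lemma.

\textbf{Zero background:} We use induction on $m$, the case $m=0$ being trivial. The value $\Psi(0)$ does not change when all $\xi_i$ and $\lambda_i$ are multiplied by one constant, so let $\lambda_1=1$. Put $p=\mu_1$, $\mu=\sum_{i\ge2}\mu_i$ and $t=\mu/(1+\mu)$. Let $\tilde\Psi$ be the function $\Psi$ of the variables $\xi_2,\dots,\xi_m$. Conditioning on $\xi_1$ in \eqref{eq:parts} gives
\begin{align}\label{eq:rec}
\Psi(0)=r(p)+(1-p)\tilde\Psi(0)+p\tilde\Psi(1),
\end{align}
where $r(p)=p\Phi(1+\mu)+(1-p)\Phi(\mu)-\Phi(p+\mu)$.

The function $r(p)-(1-t)p\log(1/p)$ vanishes at $p=0$ and $p=1$. Its second derivative is $\frac1{p(1+\mu)}-\frac1{p+\mu}\ge0$. Hence
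\begin{align}\label{eq:damage}
r(p)\le(1-t)\,p\log\frac1p .
\end{align}

We next show that
\begin{align}\label{eq:benefit}
e\tilde\Psi(1)\le t\,g_m .
\end{align}
For $m=1$, both sides are zero. For $m=2$, inequality \eqref{eq:taylor} gives $\tilde\Psi(1)\le\mu e^{-\mu}/2\le t/2$, and $e/2<g_2$. For $m\ge3$ and $\mu>0$, the convexity of the exponential function gives
\[
\frac{1-e^{-\mu}}t=\frac{1-e^{-\mu}}\mu+1-e^{-\mu}\le\frac{1+e^{-\mu}}2+1-e^{-\mu}\le\frac32 .
\]
Then \eqref{eq:background} gives $\tilde\Psi(1)\le3t/4$, and $3e/4<2.04<g_3\le g_m$. The case $\mu=0$ is trivial.

Inserting \eqref{eq:damage}, \eqref{eq:benefit} and the induction hypothesis into \eqref{eq:rec}, we conclude that
\[
e\Psi(0)\le(1-t)\Big[ep\log\frac1p+(1-p)g_{m-1}\Big]+t\big[(1-p)g_{m-1}+pg_m\big]\le g_m .
\]

\section{Proof of Theorem \ref{thm:gain}}\label{app:gain}
In this appendix, the transmitters are ordered by decreasing peak. Put $\lambda_i=NA_i$ and $\xi_i=NX_i$. Lemma~\ref{lem:bic}(a) gives $C_i\le\max_\mu\mu\log(\lambda_i/\mu)=\lambda_i/e$.

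For a lower bound on $C_i$, let $X_i=A_i$ with probability $p=1/e$ and $X_i=0$ otherwise. This is admissible since $\alpha_i\ge1/2$. When the input is on, $Y>0$ with probability $q=1-(1+A_i)^{-N}\ge\lambda_i/(1+\lambda_i)$. The concavity of $-(1-x)\log(1-x)$ gives $H_b(pq)-pH_b(q)\ge qp\log(1/p)$. Therefore
\begin{align}\label{eq:Ci}
\frac e{\lambda_i}\le\frac1{C_i}\le\frac e{\lambda_i}+e .
\end{align}

In both converses below, $\sum_iR_i/C_i$ is bounded by a nonnegative combination of sums $R(T)$ whose coefficients do not depend on the inputs. We may thus condition on $Q$ and consider independent inputs that satisfy the peak constraints.

\textbf{Upper bound in (i):} By Lemma~\ref{lem:bic}(a), $R_{\ge k}\le E_k(0)$. Also $E_1(u)\le\lambda_1$ for all $u\ge0$, since $\Var(\sum_i\xi_i)\le\lambda_1\sum_i\mu_i$. By \eqref{eq:Ci} and Lemma~\ref{lem:poisson},
\begin{align}\label{eq:weaksum}
\sum_k\frac{R_k}{C_k}\le e\sum_k\Big(\frac1{\lambda_k}-\frac1{\lambda_{k-1}}\Big)R_{\ge k}+eR_{\ge1}\le e\Psi(0)+e\lambda_1\le g_m+e\lambda_1 .
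\end{align}

\textbf{Construction in (i):} Let $A_k=\eta^k$. Transmitter $k$ sends $A_k$ with probability $p_k=\exp(-1-g_{m-k}/e)\le1/e$, and zero otherwise. Successive decoding achieves $R_k=I(X_k;Y|X_1,\dots,X_{k-1})$.

Condition on $X_1=\dots=X_{k-1}=0$. The probability that $Y>0$ is then $\lambda_kx_1$ if $X_k=A_k$ and $\lambda_kx_0$ if $X_k=0$, where $x_1\to1$ and $x_0\to0$ as $\eta\to0$. For bounded $x$,
\[
H_b(\lambda x)=\lambda x\log(e/\lambda)-\lambda\Phi(x)+O(\lambda^2).
\]
The terms linear in $x$ cancel in the mutual information between $X_k$ and the indicator of $\{Y>0\}$, which is therefore $\lambda_k(p_k\log(1/p_k)+o(1))$. By \eqref{eq:Ci} and the recursion \eqref{eq:g},
\[
\liminf_{\eta\to0}\Gamma\ge\sum_{k=1}^me\,p_k\log\frac1{p_k}\prod_{i<k}(1-p_i)=g_m .
\]
This proves (i), and also $\Gamma_m^*\ge g_m$.

\textbf{Upper bound in (ii):} Let $m\ge3$, and fix $\varepsilon,u\in(0,1)$. Call transmitter $i$ \emph{weak} if $\lambda_i\le\varepsilon$, and \emph{strong} otherwise. Let $\zeta$ be the sum of $\xi_i$ over the strong transmitters, let $B$ be the indicator of $\{\zeta>u\}$, and let $\beta=\Pr(B=1)$. We show that the event $B=1$ costs the weak transmitters about $e\log m$ and earns the strong ones only $O(\log\log m)$.

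\emph{1) Weak transmitters.} We repeat \eqref{eq:weaksum} for the weak transmitters, conditioning on the strong inputs. These act as the background $\zeta$. By Lemma~\ref{lem:poisson},
\begin{align}\label{eq:weak}
\sum_{i\text{ weak}}\frac{R_i}{C_i}\le e\,\E\Psi(\zeta)+e\varepsilon\le(1-\beta)g_m+\frac{e\beta}{2u}+e\varepsilon .
\end{align}

\emph{2) Strong transmitters.} Let $\ell_i=1+\frac12\log^+(N(A_i\wedge1))$. By \eqref{eq:single} and $a_i\ge A_i/2$, we have $\ell_i\le C_i+6$. For a strong transmitter, \eqref{eq:Ci} gives $C_i\ge\varepsilon/(2e)$. Hence $1/C_i\le34/(\varepsilon\ell_i)$.

Let $j^*$ be the least $j\ge0$ with $1+\frac12\log N<2^{j+1}$. For $0\le j\le j^*$, let $T_j$ be the set of strong transmitters with $\ell_i<2^{j+1}$. Then
\begin{align}\label{eq:classes}
\sum_{i\text{ strong}}\frac{R_i}{C_i}\le\frac{34}\varepsilon\sum_{j=0}^{j^*}2^{-j}R(T_j).
\end{align}
For a given $j$, put $V=\sum_{i\in T_j}X_i$ and $U=S-V$. If $B=0$, then $NV\le u$, and Lemma~\ref{lem:bic}(a) gives $I(S;Y|X_{T_j^c},B=0)\le u$. Therefore
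\begin{align}\label{eq:class}
R(T_j)\le H_b(\beta)+u+\beta I_j,\qquad I_j=I(S;Y|X_{T_j^c},B=1).
\end{align}
The last term is absent if $\beta=0$, so assume $\beta>0$. We bound $I_j$ in three ranges of $j$.

For $j=j^*$, Lemma~\ref{lem:bic}(b) gives $I_j\le\log(1+\pi\sqrt N)+4\le2^{j+1}+5$. For $j<j^*$, every $i\in T_j$ has $A_i<1$ and $\lambda_i\le\Lambda_j:=\exp(2^{j+2})$.

Suppose that $j<j^*$ and $2^j<\log m$. We may assume $\E V>0$. Put $d=|\theta(U+V)-\theta(U+\E V)|$, where $\E V$ is the unconditional mean. Since $\theta'(s)\le\sqrt{N/s}$, we have $d\le2\sqrt N|\sqrt V-\sqrt{\E V}|$. The independence of the inputs gives
\[
\E d^2\le\frac{4N\,\Var(V)}{\E V}\le4\Lambda_j .
\]
Hence $\E[d|B=1]\le2\sqrt{\Lambda_j/\beta}$. By the first bound of Lemma~\ref{lem:bic}(b) and Jensen's inequality,
\[
I_j\le2^{j+1}+\tfrac12\log(1/\beta)+6 .
\]
There are at most $1+\log_2\log m$ such values of $j$.

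Suppose now that $j<j^*$ and $2^j\ge\log m$. Put $d=\theta(S)-\theta(U)$ and $L=\log^+(NS)$. Since $NV\le m\Lambda_j\le\exp(5\cdot2^j)$,
\[
d\le2\sqrt N\big(\sqrt S-\sqrt U\big)\le2\min\Big\{\sqrt{NS},\ \frac{\exp(5\cdot2^j)}{\sqrt{NS}}\Big\}.
\]
Thus $d\le2e^{L/2}$ always, and $d\le2$ if $L>10\cdot2^j$. By the second bound of Lemma~\ref{lem:bic}(b),
\[
I_j\le\E\big[L\,\mathbf 1\{L\le10\cdot2^j\}\,\big|\,B=1\big]+7 .
\]
The variable $L$ does not depend on $j$, and $\sum_{j\geq0}2^{-j}L\,\mathbf 1\{L\le10\cdot2^j\}\le20$ for each of its values.

The three ranges together give $\sum_j2^{-j}I_j\le c\,(1+\log\log m+\log(1/\beta))$ with an absolute constant $c$. We insert this in \eqref{eq:classes} and \eqref{eq:class} and use $\beta\log(1/\beta)\le H_b(\beta)$. For a constant $K$ that depends only on $\varepsilon$, we obtain
\begin{align}\label{eq:strong}
\sum_{i\text{ strong}}\frac{R_i}{C_i}\le K\big[u+H_b(\beta)+\beta(1+\log\log m)\big].
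\end{align}

\emph{3) Combining the two groups.} Let $D_m=g_m-e/(2u)-K(1+\log\log m)$. By \eqref{eq:gasym}, $D_m\to\infty$. Adding \eqref{eq:weak} and \eqref{eq:strong} gives
\begin{align*}
\Gamma_m^*-g_m&\le e\varepsilon+Ku+\max_{0\le\beta\le1}\big[KH_b(\beta)-\beta D_m\big]\\
&=e\varepsilon+Ku+K\log\big(1+e^{-D_m/K}\big).
\end{align*}
Letting $m\to\infty$, then $u\to0$, and then $\varepsilon\to0$ completes the proof.

\section{Proof of Theorem \ref{thm:high}}\label{app:high}
\textbf{The case $b=0$:} Order the transmitters as in Section~\ref{sec:region}, so that the numbers in \eqref{eq:single} satisfy $c_1\ge\dots\ge c_m$. The condition $\min_iC_i\to\infty$ is equivalent to $c_m\to\infty$, and all $o(1)$ terms below are uniform in this limit. By Theorem~\ref{thm:region}, \eqref{eq:single} and $\Gamma\le m$,
\[
\Gamma=\max_\sigma\sum_{k=1}^m\Big(\frac1{c_k}-\frac1{c_{k-1}}\Big)F_k(\sigma)+o(1),\qquad \frac1{c_0}:=0.
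\]
The variable $\sigma\wedge a_k$ takes $O(c_k)$ values, so the entropy terms contribute $\sum_kO((\log c_k)/c_k)=o(1)$. What remains is linear in the distribution of $\sigma$, and we may take $\sigma$ to be a constant $s$.

If $s\le1$ and $x=\frac12\log(Ns)$, then
\begin{align}\label{eq:fk}
\log^+\frac{s\wedge a_k}{\delta(s)}=f_k+O(1),\qquad f_k=\big(x\wedge(2c_k-x)\big)^+ .
\end{align}
If $s>1$, then $(s\wedge a_k)/\delta(s)\le(1\wedge a_k)\sqrt N$, so the left side of \eqref{eq:fk} is at most the value of $f_k$ at $x=\frac12\log N$. For the upper bound, it therefore suffices to consider $f_k$ for an arbitrary $x>0$.

Let $y_k$ be the point of $[x/2,x]$ nearest to $c_k$, and put $y_{m+1}=x/2$. Then $f_k=2y_k-x$. If $y_k>y_{k+1}$, then $c_k\ge y_k$. By summation by parts and the inequality of arithmetic and geometric means,
\[
\sum_{k=1}^m\Big(\frac1{c_k}-\frac1{c_{k-1}}\Big)f_k=2\sum_{k=1}^m\frac{y_k-y_{k+1}}{c_k}\le2\sum_{k=1}^m\Big(1-\frac{y_{k+1}}{y_k}\Big)\le2m\big(1-2^{-1/m}\big),
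\]
where the last step uses $y_{m+1}/y_1\ge1/2$. Equality holds if $x=c_1$ and $c_k=2^{-(k-1)/m}c_1$. These values are obtained with $s=1$ and $\log(Na_k)=2^{-(k-1)/m}\log N$, where $N$ tends to infinity through powers of two.

\textbf{The case $b>0$:} We know that $\Gamma\le m$. Fix $\eta\in(0,1/2)$, put $a_k=N^{\eta^k-1/2}$, and let $N\to\infty$. Since $\theta(b+x)-\theta(b)\le x/\delta(b)$, Lemma~\ref{lem:bic}(b) gives $C_k\le\eta^k\log N+O(1)$. For the constant $\sigma=s_0$, we have $F_k=\eta^k\log N+O(1)$. The vector with coordinates $F_k-F_{k+1}$, where $F_{m+1}=0$, lies in $\mathcal R$. By Theorem~\ref{thm:region}, there is an $R\in\mathcal C$ with $R_k\ge(1-\eta)\eta^k\log N-O(1)$ for every $k$. Hence $\min_kC_k\to\infty$ and $\liminf_{N\to\infty}\Gamma\ge m(1-\eta)$. Letting $\eta\to0$ completes the proof.

\end{document}
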